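# ON THE COST OF COMPUTING WITH ENLARGEMENTS OF MAXIMAL MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

We determine how much a bundle of oracle answers can reveal about the ε-enlargement of a maximal monotone operator $T$ on $\mathbb R^n$, $n\ge2$, whose values are bounded by $M$. First, suppose that the gap at $x$, i.e., the least ε with $0\in T^\varepsilon(x)$, is attained within distance $R$ of $x$. For $2\varepsilon\le E\le MR/2$, distinguishing a gap at most ε from a gap at least $E$ takes $\max\{1,2\varepsilon(MR-E)/(E-\varepsilon)^2\}^{(n-1)/2}$ oracle calls, up to a polynomial in $n$ and one logarithm. The proof reads monotonicity as a Lipschitz condition in hyperbolic space. Second, for subdifferentials with function values available, the cost is $\max\{1,e^{-E/\varepsilon}MR/\varepsilon\}^{(n-2)/2}$, up to logarithms and constants depending on $n$. Third, when no radius is given, we find the exact accuracy threshold for approximating the minimal norm in $T^\varepsilon(x)$ by an element of $T^{\kappa\varepsilon}(x)$, $\kappa\ge1$, with finitely many calls. It is $M/(\kappa+1)$ in general and $Me^{-\kappa}$ for subdifferentials.

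## 1. Introduction

Let $T$ be a maximal monotone operator on $\mathbb R^n$. Its ε-enlargement [7] at $x$ is

$$T^\varepsilon(x):=\{u\mid \langle v-u,y-x\rangle\ge-\varepsilon\ \text{ whenever } v\in T(y)\}.$$

The least ε for which $0\in T^\varepsilon(x)$ is the *gap*

$$G_T(x):=\sup\{\langle v,x-y\rangle\mid y\in\mathbb R^n,\ v\in T(y)\}.\tag{1}$$

This is the Fitzpatrick function [11] evaluated at $(x,0)$, also known as the Minty, or dual, gap.

Bundle methods for the inclusion $0\in T(x)$ derive from a conceptual scheme [9] whose search direction is the shortest vector of $T^\varepsilon(x)$. An implementable method, however, receives only one element of $T(y)$ at each trial point $y$. Sagastizábal and Solodov [18, Remark 3.1] observe informally that the conceptual direction is usually out of reach. Following [8], they substitute polyhedra built from past answers. This leaves open whether a better use of the oracle could recover the enlargement itself, at least if ε may be inflated.

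We answer this question for operators with $\|v\|\le M$ on their range, in every dimension $n\ge2$. In the first two results, the supremum in (1) is attained within a known distance $R$ of $x$, and $2\varepsilon\le E\le MR/2$.

– Deciding whether $G_T(x)\le\varepsilon$ or $G_T(x)\ge E$ costs $\max\{1,\Lambda\}^{(n-1)/2}$ calls, where
$$\Lambda:=\frac{2\varepsilon(MR-E)}{(E-\varepsilon)^2},$$
up to a polynomial in $n$ and one logarithm (Theorem 3.1). Thus, with the other parameters fixed, the cost is polynomial in $n$ if $E\ge\sqrt{\varepsilon(2MR-\varepsilon)}$. Otherwise it is exponential, with base exactly $\sqrt\Lambda$.

– If $T=\partial f$ and the oracle also supplies values of $f$, the cost is $\max\{1,\Lambda_c\}^{(n-2)/2}$, where
$$\Lambda_c:=e^{-E/\varepsilon}MR/\varepsilon,$$
up to logarithms and constants depending on $n$ (Theorem 4.1). In the plane, with $E=2\varepsilon$, this is polylogarithmic, while general operators need order $\sqrt{MR/\varepsilon}$ calls.

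– Suppose that no radius is given, and that we want $s\in T^{\kappa\varepsilon}(x)$ with $\|s\|\le\operatorname{dist}(0,T^\varepsilon(x))+\rho$, where $\kappa\ge1$. Finitely many calls suffice if $\rho>M/(\kappa+1)$, and no terminating method exists if $\rho<M/(\kappa+1)$. For subdifferentials with function values, the threshold is $Me^{-\kappa}$ (Theorem 5.1).

The lower bounds also hold for randomized methods.

Complexity results such as [15,16] concern the production of *some* approximate solution, together with a certificate. That task is far easier than assessing a given point (see Remark 2.1). For a given point, the closest work we know is Carlier's inequality [10], developed further in [4], which bounds the gap from below by means of one resolvent. Closed forms for particular operators are in [3]. It is shown in [1] that recognizing Minty solutions is coNP-complete and that finding them can require exponentially many calls, but those results concern mappings that need not be monotone. We are not aware of earlier oracle lower bounds for evaluating (1) under monotonicity.

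The model and two general tools are set out in § 2. General operators are treated in § 3, and subdifferentials in § 4. We return to the conceptual search direction in § 5.

## 2. Oracles, tests and cutting planes

An *oracle* for $T$ returns one element of $T(y)$ for each $y\in\mathbb R^n$. Given $x$, $M$ and $R$, let $\mathcal T$ be the class of maximal monotone operators such that

– $\|v\|\le M$ for all $v$ in the range of $T$ (so that the domain of $T$ is $\mathbb R^n$);

– the ball of radius $R$ about $x$ contains a zero of $T$, and also a point $y$ at which the supremum in (1) is attained.

A *test* is a possibly randomized algorithm that answers "small" if $G_T(x)\le\varepsilon$ and "large" if $G_T(x)\ge E$. It must be right with probability at least $2/3$, for every such $T\in\mathcal T$ and every oracle. Let $Q_{\rm mon}$ be the least worst-case number of calls of a test. Define $Q_{\rm cvx}$ likewise for the operators $\partial f\in\mathcal T$, with an oracle that also returns $f(y)$. Only oracle calls are counted.

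Replacing $T$ by $y\mapsto M^{-1}T(x+Ry)$ divides the gap by $MR$. In the lemmas, algorithms and proofs of §§ 2–4 we therefore take

$$x=0,\qquad M=R=1,\qquad 0<2\varepsilon\le E\le1/2,$$

and write $G:=G_T(0)$. We denote the closed unit ball by $B$, its normal cone by $N_B$, and absolute constants by $C$.

Our upper bounds use the center-of-gravity method [17], in the form of an accuracy certificate [16].

**Lemma 2.1** *Let $K$ be a ball of radius in $(0,1]$ in an affine subspace of $\mathbb R^n$. Let $g$ be a vector field on $K$, parallel to that subspace, with $\|g\|\le L$, and let $0<\eta\le L$. With at most $\lceil3n\ln(2L/\eta)\rceil$ evaluations of $g$, one finds points $y^i\in K$ such that*

$$\min_i\langle g(y^i),y^i-y\rangle\le\eta\quad\text{for all }y\in K.\tag{2}$$

*Consequently, there are $\lambda_i\ge0$ with $\sum_i\lambda_i=1$ and*

$$\sum_i\lambda_i\langle g(y^i),y^i-y\rangle\le\eta\quad\text{for all }y\in K.\tag{3}$$

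**Proof.** Set $K_0:=K$. Let $y^i$ be the centroid of $K_{i-1}$, and set $K_i:=\{y\in K_{i-1}\mid\langle g(y^i),y^i-y\rangle\ge0\}$. If some $g(y^i)$ vanishes, we are done. Otherwise each step multiplies the relative volume by at most $1-1/e$ [13]. The final volume is then less than $\tau^n\operatorname{vol}K$, where $\tau:=\eta/(2L)$. If some $y$ violated (2), the set $y+\tau(K-y)$ would survive all the cuts, although its volume is at least $\tau^n\operatorname{vol}K$. This proves (2), and (3) follows by the minimax theorem. ∎

**Remark 2.1** Apply the lemma to the oracle on $K=B$. By monotonicity, $\hat x:=\sum_i\lambda_iy^i$ satisfies $\langle v,\hat x-y\rangle\le\eta$ for all $y\in B$ and $v\in T(y)$. So a point whose gap over $B$ is at most η can be *found* in $O(n\ln(2/\eta))$ calls.

Our lower bounds hide a local perturbation at a random place, as is customary in global optimization [17]. The next lemma takes care of the requirements defining $\mathcal T$.

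**Lemma 2.2** *Let $S_0$ and $S_\theta$ be maximal monotone operators whose domains meet $\operatorname{int}B$, where θ is random. Suppose that*

*(a) $\langle v,y\rangle\ge-\varepsilon$ on the graph of $S_0$;*

*(b) the graph of each $S_\theta$ contains a pair in $B\times B$ with $\langle v,y\rangle\le-E$;*

*(c) each pair in the graph of $S_0$ is missing from the graph of $S_\theta$ with probability at most $p$.*

*Then $Q_{\rm mon}\ge1/(3p)$. Suppose further that $S_0=\partial f_0$ and $S_\theta=\partial f_\theta$ with $f_\theta\ge f_0$, and that $\Pr[f_\theta(y)\ne f_0(y)]\le p$ for each $y$, which implies (c). Then $Q_{\rm cvx}\ge1/(3p)$.*

**Proof.** We use two standard facts [2]. A sum of maximal monotone operators is maximal when one domain meets the interior of the other, and a maximal monotone operator with bounded domain is onto. Hence, for each of our operators $S$,

$$\hat S:=\big((S+N_B)^{-1}+N_B\big)^{-1}$$

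is maximal monotone, has range $B$, and has a zero in $B$. Its graph consists of the pairs

$$(y+\nu,v+\mu),\qquad v\in S(y),\quad\mu\in N_B(y),\quad\nu\in N_B(v+\mu).\tag{4}$$

For such a pair,

$$\langle v+\mu,y+\nu\rangle\ge\langle v+\mu,y\rangle\ge\langle v,y\rangle,$$

and $(y,v+\mu)\in B\times B$ is also in the graph of $\hat S$. By compactness the gap of $\hat S$ is attained in $B$, so $\hat S\in\mathcal T$. By (a), the gap of $\hat S_0$ is at most ε. By (b), taking $\mu=\nu=0$, the gap of $\hat S_\theta$ is at least $E$. By (c) and (4), each pair in the graph of $\hat S_0$ is missing from that of $\hat S_\theta$ with probability at most $p$.

Give $\hat S_0$ its minimal-norm oracle, and give $\hat S_\theta$ an oracle that repeats this answer whenever it is valid. Run a test with at most $Q$ calls on both operators, using the same random choices. The runs coincide until the run on $\hat S_0$ receives an answer that is invalid for $\hat S_\theta$. For each θ, correctness forces this event to have probability at least $1/3$. Its probability averaged over θ is at most $Qp$. Hence $Q\ge1/(3p)$.

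If $S=\partial f$, then $\hat S=\partial\hat f$, where $\hat f(y):=\min_{y'\in B}\{f(y')+\|y-y'\|\}$. Moreover, $\hat f(y+\nu)=f(y)+\|\nu\|$ in (4). The same argument therefore covers function values. ∎

Finally, we need two facts about caps of angular radius $\alpha\in(0,\pi/2)$ on the unit sphere of $\mathbb R^k$, $k\ge2$.

**(C1)** Such a cap has normalized measure at most $\frac12\sin^{k-1}\alpha$. Indeed, its measure is proportional to $\int_0^{\sin\alpha}u^{k-2}(1-u^2)^{-1/2}du$, and the substitution $u=u'\sin\alpha$ compares it with a hemisphere.

**(C2)** The sphere can be covered by at most $Ck^2\sin^{1-k}\alpha$ such caps. This is a weak form of the bound in [5], and is elementary for $k\le3$.

## 3. General maximal monotone operators

### 3.1. Monotonicity and hyperbolic distance

To a pair $(y,v)$ we attach the coordinates $z:=(y+v)/2$ and $w:=(y-v)/2$, so that

$$\langle v,y\rangle=\|z\|^2-\|w\|^2.$$

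By Minty's theorem [14], the maximal monotone graphs are exactly the sets $\{w=W(z)\}$ with $W:\mathbb R^n\to\mathbb R^n$ nonexpansive.

Hyperbolic space $\mathbb H^n$ consists of the points $[a,\theta]:=(\cosh a,\theta\sinh a)$, where $a\ge0$ and θ is a unit vector of $\mathbb R^n$. We call $a$ the *radius* of the point. The metric is given by

$$\cosh\operatorname{dist}([a,\theta],[a',\theta'])=\cosh a\cosh a'-\langle\theta,\theta'\rangle\sinh a\sinh a'.\tag{5}$$

For a pair with $\langle v,y\rangle<0$, define its *height* $r:=\sqrt{-\langle v,y\rangle}$ and its *position* $(\|w\|,z)/r\in\mathbb H^n$.

**Lemma 3.1** *If two pairs have heights $r,r'$ and positions at distance δ, then*

$$\langle v-v',y-y'\rangle\le2rr'\cosh\delta-r^2-r'^2,\tag{6}$$

*with equality when $w'$ is a positive multiple of $w$.*

**Proof.** The left-hand side equals $2(\langle w,w'\rangle-\langle z,z'\rangle)-r^2-r'^2$, whereas $rr'\cosh\delta=\|w\|\|w'\|-\langle z,z'\rangle$. ∎

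On a monotone graph, (6) gives $|\ln r-\ln r'|\le\delta$. So the logarithm of the height is a 1-Lipschitz function of the position, and evaluating the gap means maximizing that function. Related distance comparisons are used in pseudo-Riemannian hyperbolic geometry; see [12].

Two lengths govern the problem. Define $D,d>0$ by

$$\cosh2D=1/E,\qquad d:=\tfrac12\ln(E/\varepsilon).$$

A pair whose position has radius $a$ satisfies $\|y\|^2+\|v\|^2=2r^2\cosh2a$. Hence the position of any pair in $B\times B$ with $r^2\ge E$ has radius at most $D$. Direct computation gives

$$\cosh d=\frac{E+\varepsilon}{2\sqrt{E\varepsilon}},\qquad\tanh d\ge\frac13,\qquad\frac{\sinh^2D}{\sinh^2d}=\Lambda.\tag{7}$$

**Lemma 3.2** *Let $h:=1/(12n)$. There is a set Ξ of at most $Cn^2\max\{1,\Lambda\}^{(n-1)/2}$ points of radius at most $D$, such that every point of radius at most $D$ is within $d-h$ of Ξ.*

**Proof.** Put $d_0:=d-2h>0$. For $t>d_0$, define $a\in(0,t)$ and $\alpha\in(0,\pi/2)$ by

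$$\cosh t=\cosh a\cosh d_0,\qquad\sin\alpha=\sinh d_0/\sinh t.$$

Then $\sinh t\cos\alpha=\sinh a\cosh d_0$. By (5), the point $[t,\theta']$ is within $d_0$ of $[a,\theta]$ whenever the angle between θ and θ′ is at most α. By (C2), the sphere of radius $t$ is therefore covered by $Cn^2(\sinh t/\sinh d_0)^{n-1}$ balls of radius $d_0$.

Let Ξ consist of the origin and of the centers of these balls for all radii $t_j:=D-jh>d_0$, $j=0,1,\dots$. Every point of radius at most $D$ is within $d_0+h$ of Ξ. Moreover,

$$\sinh t_j\le e^{-jh}\sinh D,\qquad\sinh d_0\ge\sinh d-2h\cosh d\ge\Big(1-\frac1{2n}\Big)\sinh d.$$

Since $(1-\frac1{2n})^{n-1}\ge\frac12$ and $(n-1)h\ge\frac1{24}$, summing a geometric series gives the claim. ∎

### 3.2. A nearly optimal test

The oracle does not let us prescribe the position of its answer, so we introduce an auxiliary field. Given $\xi=[a,\theta]$, put $b:=\theta\tanh a$. As $\|b\|<1$, for each $y$ there is a unique $\gamma\ge0$ with $\|y-\gamma b\|=\gamma$. Define

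$$F_\xi(y):=y-2\gamma b.$$

The pair $(y,-F_\xi(y))$ has $z=\gamma b$ and $\|w\|=\gamma$. Thus *its position is ξ for every $y\ne0$*. If $a\le D$ and $y\in B$, then

$$\|F_\xi(y)\|\le2\gamma\le\frac2{1-\|b\|}\le4\cosh^2D\le\frac3E.$$

**Algorithm 3.1 Hyperbolic Covering Test (HCT)**

*Take $h$ and Ξ from Lemma 3.2, and set $\eta:=\varepsilon h/2$.*

**Search step.** *For each $\xi\in\Xi$, apply Lemma 2.1 on $B$, with $L=4/E$, to the field $v(y)+F_\xi(y)$, where $v(y)$ is the oracle answer.*

**Decision step.** *Answer "large" if some call returned a pair with $\langle v,y\rangle<-\varepsilon$. Otherwise answer "small".* ∎

**Remark 3.1** When ξ is the origin, $F_\xi$ is the identity, and the search step addresses the proximal subproblem $0\in T(y)+y$. Its solution yields Carlier's bound [10]. The other points of Ξ give nonlinear variants of this subproblem.

We can now state the main result.

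**Theorem 3.1** *Let $n\ge2$ and $0<2\varepsilon\le E\le MR/2$.*

*(i) HCT is a deterministic test, and*
$$Q_{\rm mon}\le Cn^3\max\{1,\Lambda\}^{(n-1)/2}\ln(nMR/\varepsilon).$$

*(ii) Conversely,*
$$Q_{\rm mon}\ge\frac{\Lambda^{(n-1)/2}}{15n}.$$

**Proof.** [(i)] The number of calls follows from Lemmas 2.1 and 3.2. If $G\le\varepsilon$, the answer is plainly "small".

Suppose that $G\ge E$ and that the answer is nevertheless "small". Let $(\bar y,\bar v)\in B\times B$ attain the gap. Its position is at distance $\delta\le d-h$ from some $\xi\in\Xi$. Consider the oracle pairs $(y^i,v^i)$ and the weights $\lambda_i$ of the search for this ξ, and put

$$r_i:=\langle F_\xi(y^i),y^i\rangle^{1/2},\qquad r:=\Big(\sum_i\lambda_ir_i^2\Big)^{1/2}.$$

Since $\langle v^i,y^i\rangle\ge-\varepsilon$ for all $i$, inequality (3) with $y=0$ gives $r^2\le\varepsilon+\eta$. With $y=\bar y$ it gives

$$\begin{aligned}\eta&\ge\sum_i\lambda_i\langle\bar v+F_\xi(y^i),y^i-\bar y\rangle&&\text{[by monotonicity]}\\&\ge\sum_i\lambda_i\big(G+r_i^2-2\sqrt G\,r_i\cosh\delta\big)&&\text{[by (6)]}\\&\ge G+r^2-2\sqrt G\,r\cosh\delta&&\text{[as }\textstyle\sum_i\lambda_ir_i\le r\text{]}.\end{aligned}$$

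Here (6) was applied to $(\bar y,\bar v)$ and $(y^i,-F_\xi(y^i))$. If $y^i=0$, the two corresponding terms both equal $G$.

The last expression decreases in $r$ on $[0,\sqrt G]$, so we may replace $r$ by $\sqrt{\varepsilon+\eta}\le\sqrt G$. Using $G\ge E$ and (7), we obtain

$$\cosh\delta\ge\frac{G+\varepsilon}{2\sqrt{G(\varepsilon+\eta)}}\ge\frac{\cosh d}{\sqrt{1+h/2}}>e^{-h/4}\cosh d\ge\cosh(d-h).$$

The last inequality holds because $(\ln\cosh)'=\tanh\ge\frac13-h\ge\frac14$ on $[d-h,d]$. This contradicts $\delta\le d-h$.

[(ii)] Let $e_1$ be the first coordinate vector, and let $S_0$ have the graph

$$w=g_0(z)e_1,\qquad g_0(z):=\sqrt{\varepsilon+\|z\|^2}.$$

It is maximal monotone, its domain contains $\sqrt\varepsilon\,e_1$, and $\langle v,y\rangle=-\varepsilon$ on the whole graph.

Let θ be uniform on the band $|\theta_1|\le1/(4n)$ of the unit sphere. This band has normalized measure at least $1/(7n)$: for $n\ge3$ the density of $|\theta_1|$ is nonincreasing, and for $n=2$ the measure is $\frac2\pi\arcsin\frac18$. Define $t>0$ by $E\cosh2t=1-1/(4n)$, and put

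$$\bar z:=\sqrt E\,(\sinh t)\,\theta,\qquad\bar w:=\sqrt E\,(\cosh t)\,e_1.$$

The corresponding pair $(\bar y,\bar v)$ has height $\sqrt E$ and position $[t,\theta]$. Both of its components lie in $\operatorname{int}B$, because

$$\|\bar z\pm\bar w\|^2=E(\cosh2t\pm\theta_1\sinh2t)<1.$$

Let $S_\theta$ have the graph

$$w=g_\theta(z)e_1,\qquad g_\theta(z):=\max\{g_0(z),\ \|\bar w\|-\|z-\bar z\|\}.$$

The function $g_\theta$ is 1-Lipschitz and $g_\theta(\bar z)=\|\bar w\|$. So $S_\theta$ is maximal monotone, and conditions (a) and (b) of Lemma 2.2 hold.

We claim that (c) holds with $p:=\frac{7n}2(\sinh d/\sinh t)^{n-1}$. This is trivial if $t\le d$, so let $t>d$. Fix a pair of $S_0$, with position $[a,\omega]$, and let δ be the distance from $[a,\omega]$ to $[t,\theta]$. If the pair is missing from $S_\theta$, then $\|z-\bar z\|<\|w-\bar w\|$, that is, $\langle v-\bar v,y-\bar y\rangle<0$. The equality case of (6), together with (7), gives $\delta<d$.

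Let φ be the angle between ω and θ. If $\varphi\ge\pi/2$, then (5) gives $\delta\ge t>d$. In every case (5) gives

$$\cosh\delta\ge\big(\cosh^2t-\sinh^2t\cos^2\varphi\big)^{1/2},$$

that is, $\sinh\delta\ge\sinh t\sin\varphi$. So θ must lie in the cap about ω with $\sin\alpha=\sinh d/\sinh t$, and the claim follows from (C1).

Finally, since $E\le1/2$,

$$\frac{\sinh^2t}{\sinh^2D}=1-\frac1{4n(1-E)}\ge1-\frac1{2n}.$$

Hence $p\le\frac{7n}{2}\sqrt2\,\Lambda^{-(n-1)/2}\le5n\Lambda^{-(n-1)/2}$, and Lemma 2.2 completes the proof. ∎

**Remark 3.2** The obstruction in (ii) is the size of the bundle, however it is collected. Any set of fewer than $1/p$ pairs from the graph of $\hat S_0$ also lies in the graph of an operator of $\mathcal T$ with gap at least $E$. In particular, (ii) remains true if proximal subproblems are solved exactly at unit cost, since each solution is one pair of the graph.

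## 4. Subdifferentials

Let $T=\partial f\in\mathcal T$ and $\kappa:=E/\varepsilon\ge2$. If $G\le\varepsilon$, the slopes of $\tau\mapsto f(\tau y)$ are at least $-\varepsilon/\tau$ for $\tau>0$. Therefore

$$f(ty)-f(y)\le\varepsilon\ln(1/t)\quad\text{for all }y\text{ and all }t\in(0,1).\tag{8}$$

Taking $t=\varepsilon$ and using that $f$ is 1-Lipschitz, we also get

$$f(0)-f(y)\le\varepsilon(1+\ln(1/\varepsilon))\quad\text{for all }y\in B.\tag{9}$$

The test below looks for a violation of (8) or (9).

**Algorithm 4.1 Slicing Test (ST)**

*Set $t:=e^{1-\kappa}$, $\eta:=\varepsilon/32$, $h:=\sqrt{\varepsilon/(2t)}$, $A:=2+\ln(1/\varepsilon)$ and $q:=1-1/(32A)$.*

**Preliminary step.** *Apply Lemma 2.1 on $B$ to the subgradient oracle, with accuracy ε. If some query point violates (9), answer "large".*

**Slicing step.** *Run through*

– *the hyperplanes $H=\{y\mid y_l=\pm q^k\}$ with $1\le l\le n$, $k\ge1$ and $q^k\ge\varepsilon/(2\sqrt n)$;*

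– *the levels $c=f(0)-j\eta$, with integer $0\le j\le32A$;*

– *the points $u$ of a smallest $h$-net of $\Sigma_H$, the sphere of radius 2 in $H$ concentric with $H\cap B$.*

*For each choice, apply Lemma 2.1 on $H\cap B$, with accuracy η and $L=6$. If $f(y)>c+\eta$, the field $g(y)$ is the component parallel to $H$ of the oracle's subgradient. Otherwise $g(y):=2(y-u)$.*

**Decision step.** *Evaluate $f(ty)$ for every point $y$ generated in the slicing step. Answer "large" if one of them violates (8), and "small" otherwise.* ∎

**Remark 4.1** The slicing step approximately projects $u$ onto a section of a level set of $f$. Projecting a net of a surrounding sphere is the device of Bronshtein and Ivanov [6] for approximating convex bodies by polytopes. Because of (9), only polylogarithmically many sections and levels are needed for fixed $n$, and this saves one dimension.

**Theorem 4.1** *Let $n\ge2$ and $0<2\varepsilon\le E\le MR/2$.*

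*(i) ST is a deterministic test and, with $C_n$ depending only on $n$,*
$$Q_{\rm cvx}\le C_n\max\{1,\Lambda_c\}^{(n-2)/2}\ln^4(MR/\varepsilon).$$

*(ii) Conversely,*
$$Q_{\rm cvx}\ge\tfrac23(\Lambda_c/44)^{(n-2)/2}.$$

**Proof.** [(i)] For fixed $n$ there are $O(A^2)$ hyperplanes, $O(A)$ levels and $O(\max\{1,1/h\}^{n-2})$ net points. Each choice costs $O(A)$ calls. Since $h^{-2}=2e\Lambda_c$, the count follows. If $G\le\varepsilon$, the answer is "small", by (8) and (9).

Let $G\ge E$ be attained at $(\bar y,\bar v)\in B\times B$, and suppose that the preliminary step does not stop. By (2), that step minimizes $f$ over $B$ to within ε. Hence

$$f(0)-\min_Bf\le\varepsilon A.\tag{10}$$

Since $\|\bar y\|\ge G\ge\varepsilon$, some coordinate of $\bar y$ has modulus at least $\varepsilon/\sqrt n$. So there is $\tau\in[q,1]$ for which $\tilde y:=\tau\bar y$ lies on one of the hyperplanes $H$. We have $f(\bar y)\le f(0)-G$. Convexity and (10) now give

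$$f(0)-\varepsilon A\le f(\tilde y)\le f(0),\qquad f(\tilde y)\le f(\bar y)+(1-q)\varepsilon A=f(\bar y)+\eta.$$

Thus one of the levels satisfies $f(\tilde y)\le c\le f(\bar y)+2\eta$.

Write the component of $\bar v$ parallel to $H$ as $\sigma\nu$, where $0\le\sigma\le1$ and ν is a unit vector parallel to $H$. There is $s\ge1$ with $\tilde y+s\nu\in\Sigma_H$. Choose a net point $u$ within $h$ of $\tilde y+s\nu$.

By (2), the search for $(H,c,u)$ generates a point $y$ with $\langle g(y),y-\tilde y\rangle\le\eta$. If we had $f(y)>c+\eta$, this inner product would be at least $f(y)-f(\tilde y)>\eta$. Consequently

$$f(y)\le f(\bar y)+3\eta,\qquad\langle y-u,y-\tilde y\rangle\le\eta/2.$$

With $\Delta:=y-\tilde y$, the second inequality yields

$$s\langle\nu,\Delta\rangle\ge\|\Delta\|^2-h\|\Delta\|-\eta/2\ge-h^2/4-\eta/2.$$

Therefore $\langle\bar v,y\rangle=-\tau G+\sigma\langle\nu,\Delta\rangle\ge-G-h^2/4-\eta/2$. The subgradient inequality at $\bar y$ now gives

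$$\begin{aligned}f(ty)-f(y)&\ge G+t\langle\bar v,y\rangle-3\eta\\&\ge(1-t)G-th^2/4-4\eta\\&\ge E-tE-\varepsilon/4\\&>E-\varepsilon=\varepsilon\ln(1/t).&&\text{[as }tE=\kappa e^{1-\kappa}\varepsilon\le2\varepsilon/e\text{]}\end{aligned}$$

So (8) is violated, and the answer is "large".

[(ii)] At least one call is always needed, since $f=0$ has gap 0 and $f=\|\cdot-e_1\|$ has gap 1. We may thus assume $n\ge3$ and $\Lambda_c\ge44$. Put $U:=e^{\kappa+1}$ and $\beta:=4\varepsilon(U-\kappa)$. Then $\varepsilon U=e/\Lambda_c\le1/16$ and $0<\beta\le1/4$. Writing $y=(y_1,y')$, define the closed convex function

$$f_0(y):=-\varepsilon\ln\frac{y_1-\|y'\|}{2\varepsilon}\quad\text{if }y_1>\|y'\|,$$

and $f_0(y):=+\infty$ otherwise. Since $f_0(\tau y)=f_0(y)-\varepsilon\ln\tau$, we have $\langle v,y\rangle=-\varepsilon$ on the graph of $\partial f_0$.

For θ uniform on the unit sphere of $\mathbb R^{n-1}$, put

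$$\bar v:=\big(-\tfrac12,(\tfrac12+\beta)\theta\big),\qquad\bar y:=\big(\tfrac14+2\varepsilon U,\tfrac14\theta\big),\qquad f_\theta:=\max\{f_0,\langle\bar v,\cdot\rangle\}.$$

Both $\bar y$ and $\bar v$ lie in $\operatorname{int}B$. Also $\langle\bar v,\bar y\rangle=-E>-E-\varepsilon=f_0(\bar y)$, so that $\bar v\in\partial f_\theta(\bar y)$.

Because $f_0(y)\ge-(y_1-\|y'\|)/2$, the inequality $f_\theta(y)>f_0(y)$ requires $(1+2\beta)\langle\theta,y'\rangle>\|y'\|$. This confines θ to a cap with $\sin^2\alpha\le4\beta\le16e/\Lambda_c\le44/\Lambda_c$. By (C1), Lemma 2.2 applies with $p=\frac12(44/\Lambda_c)^{(n-2)/2}$. ∎

## 5. The search direction of the conceptual scheme

We now drop the radius $R$, and consider all maximal monotone operators that have a zero and satisfy $\|v\|\le M$ on their range. Given $x$, $\varepsilon>0$, $\kappa\ge1$ and $\rho\ge0$, the task is to find

$$s\in T^{\kappa\varepsilon}(x)\quad\text{with}\quad\|s\|\le\operatorname{dist}(0,T^\varepsilon(x))+\rho.\tag{11}$$

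The direction in [18, Algorithm 3.1] is the case $\kappa=1$, $\rho=0$. We say that a method *solves* (11) if, for every operator and oracle, it stops almost surely and its output is correct with probability at least $2/3$. No uniform bound on the number of calls is imposed.

**Theorem 5.1** *Let $n\ge2$.*

*(i) If $\rho\ge M/(\kappa+1)+M/\sqrt N$, a deterministic method solves (11) with $N$ calls.*

*(ii) If $\rho>Me^{-\kappa}$, a deterministic method using function values solves (11) for subdifferentials.*

*(iii) If $\rho<M/(\kappa+1)$, no method solves (11). If $\rho<Me^{-\kappa}$, none solves it even for subdifferentials with function values.*

**Proof.** By translation and scaling, take $x=0$ and $M=\varepsilon=1$. Let $\delta:=\operatorname{dist}(0,T^1(0))$. By the definition of the enlargement,

$$\langle v,y\rangle\ge-1-\delta\|y\|\quad\text{whenever }v\in T(y).\tag{12}$$

[(i)] Put $t:=\kappa+1$ and $\eta:=1/\sqrt N$. Start from $y^1=0$, and let $y^{i+1}$ be the projection of $y^i-t\eta v^i$ onto $tB$, where $v^i$ is the answer at $y^i$. For $y\in tB$,

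$$2t\eta\langle v^i,y^i-y\rangle\le\|y^i-y\|^2-\|y^{i+1}-y\|^2+t^2\eta^2.$$

Let $\hat y$, $\hat s$ and $c$ be the averages of $y^i$, $v^i$ and $\langle v^i,y^i\rangle$ over $i\le N$. Summing and maximizing over $y$ gives $c+t\|\hat s\|\le t\eta$. By (12), $c\ge-1-\delta t$, and so $\|\hat s\|\le\delta+1/t+\eta$.

As in the transportation formula [9], we average the monotonicity inequalities. For every $v\in T(y)$ this gives

$$\langle v-\hat s,y\rangle\ge\langle v,\hat y\rangle-c\ge-\hat\varepsilon,\qquad\hat\varepsilon:=t(1+\eta-\|\hat s\|).$$

Thus $\hat s\in T^{\hat\varepsilon}(0)$. If $\hat\varepsilon\le\kappa$, return $\hat s$. Otherwise let $\lambda:=\kappa/\hat\varepsilon$ and return $s:=\lambda\hat s+(1-\lambda)v^1$. Since $v^1\in T(0)$, we have $s\in T^\kappa(0)$, and

$$\|s\|\le1-\lambda(1-\|\hat s\|)=1-\kappa/t+\lambda\eta\le1/t+\eta.$$

[(ii)] Choose $\kappa'\in(0,\kappa)$ with $e^{-\kappa'}<\rho$. By (12), the slope of $f$ along a ray from 0, at distance τ, is at least $-\delta-\min\{1,1/\tau\}$. The concave function $r\mapsto\int_0^r\min\{1,1/\tau\}\,d\tau$ lies below its tangent $\kappa'+e^{-\kappa'}r$. Hence

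$$f(y)\ge f(0)-\kappa'-\sigma\|y\|,\qquad\sigma:=\delta+e^{-\kappa'}.$$

Put $R':=\kappa/(\rho-e^{-\kappa'})$. Call the oracle at 0 and on a finite $(\kappa-\kappa')/2$-net of $R'B$, and let $\check f\le f$ be the resulting cutting-plane model. Then $\check f\ge f-(\kappa-\kappa')$ on $R'B$.

The convex function $\check f(y)-f(0)+\sigma\|y\|$ vanishes at 0 and is at least $-\kappa$ on $R'B$. Outside $R'B$ it is therefore at least $-\kappa\|y\|/R'$. Consequently $\check f(y)\ge f(0)-\kappa-(\delta+\rho)\|y\|$ for all $y$. By separation, the κ-subdifferential $\partial_\kappa\check f(0)$ contains a vector of norm at most $\delta+\rho$. Return its shortest element, noting that $\partial_\kappa\check f(0)\subset\partial_\kappa f(0)\subset T^\kappa(0)$.

[(iii)] Fix $t_0>\max\{(\kappa+1)^2,e^\kappa\}$. Let $T_0:=\partial f_0$, where

$$f_0(y):=\begin{cases}-y_1,&y_1\le1,\\-1-\ln\min\{y_1,t_0\},&y_1\ge1.\end{cases}$$

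This is a truncated negative logarithm, a standard example for Fitzpatrick functions [3]. We have $0\in T_0^1(0)$ and $0\in T_0(t_0e_1)$. For small $\zeta>0$, put $m:=\sqrt{1-\zeta^2}$ and $Y:=1/(2\sqrt\zeta)$. Given $\bar t,K>0$, consider the two pairs

$$\bar y^\pm:=\bar te_1\pm(K/\zeta)e_2,\qquad\bar v^\pm:=-me_1\pm\zeta e_2.$$

If the graph of $T$ contains both, then averaging the inequalities $\langle\bar v^\pm-s,\bar y^\pm\rangle\ge-\kappa$ gives

$$\|s\|\ge-s_1\ge m-\frac{K+\kappa}{\bar t}\quad\text{for all }s\in T^\kappa(0).\tag{13}$$

We construct such operators, with range in $B$, that also contain every pair of $T_0$ with $\|y\|\le Y$. For small ζ they then have the zero $t_0e_1$.

*General operators.* Take $\bar t:=(\kappa+1)^2$ and $K:=\kappa^2+\sqrt\zeta$. For $v\in T_0(y)$,

$$\langle v-\bar v^\pm,y-\bar y^\pm\rangle=(v_1+m)(y_1-\bar t)+K\mp\zeta y_2.$$

The product on the right is nonnegative for $y_1\le1$. It is also nonnegative for $y_1\ge\bar t$, once $m\ge1/4$. In between, it is at least

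$$-(1-1/y_1)(\bar t-y_1)\ge-\big(\sqrt{\bar t}-1\big)^2=-\kappa^2.$$

So the whole expression is nonnegative when $\|y\|\le Y$. Also $\langle\bar v^+-\bar v^-,\bar y^+-\bar y^-\rangle=4K>0$. The prescribed pairs therefore form a monotone set. Let $S$ be a maximal monotone extension of it. Since 0 is in the range of $S$, the operator $T:=(S^{-1}+N_B)^{-1}$ is maximal monotone. It has range in $B$ and contains the prescribed pairs. The bound in (13) tends to $1/(\kappa+1)$ as $\zeta\to0$.

*Subdifferentials.* Take $\bar t:=e^\kappa$ and $K:=m\bar t-1-\kappa+\sqrt\zeta$, which is positive for small ζ. Let $T:=\partial f$, where

$$f(y):=\max\{f_0(y),\ -my_1+\zeta|y_2|-\sqrt\zeta\}.$$

This function is 1-Lipschitz. For $\|y\|\le Y$, the second entry is at most $-y_1\le f_0(y)$, since $1-m\le\zeta$. So the values and subgradients of $f_0$ remain valid there. At $\bar y^\pm$ both entries equal $-1-\kappa$, whence $\bar v^\pm\in\partial f(\bar y^\pm)$. The bound in (13) equals $(1-\sqrt\zeta)e^{-\kappa}$.

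In either case, suppose that a method solves (11) with ρ below the threshold. On $T_0$ it stops almost surely, and it returns $\|s\|\le\rho$ with probability at least $2/3$. For small enough ζ, with probability greater than $1/2$ it does so with all queries in $YB$. Give $T$ an oracle that agrees with that of $T_0$ on $YB$. The method then returns $\|s\|\le\rho$ on $T$ with probability greater than $1/2$. For small ζ, (13) shows that such an output is not in $T^\kappa(0)$, a contradiction. ∎

## 6. Concluding Remarks

For bounded operators, the distance between the conceptual scheme and its bundle implementation cannot be closed by better polyhedral approximations. Without a radius bound, the error $M/(\kappa+1)$ in (11) cannot be reduced, and simple aggregation already approaches it. With a radius bound, even evaluating the gap within a factor of two requires order $(MR/\varepsilon)^{(n-1)/2}$ calls in fixed dimension. These limits do not conflict with the convergence of bundle methods, which only need to certify points of their own choosing.

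We have not determined the logarithmic and polynomial factors in Theorems 3.1 and 4.1, the exact exponential base for subdifferentials, or what happens when ρ equals a threshold in Theorem 5.1.
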